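# On Bregman-Type Distances That Induce the Metric Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the metric projection of a real Banach space of dimension at least two is the projection mapping of a Bregman-type distance, induced by a convex representation of a single-valued, everywhere defined maximally monotone operator. In finite dimensions, this happens exactly when the norm is 2-uniformly convex. In infinite-dimensional separable spaces it always happens, and the distance can be taken to be $\|x-y\|^2$. In a reflexive space, a finite-valued representation can be used exactly when the norm is 2-uniformly convex and the space is isomorphic to a Hilbert space.

**Keywords** Bregman distance · Metric projection · Maximally monotone operator · Convex representation · Uniform convexity

**Mathematics Subject Classification** 47H05 · 46B20 · 46C15 · 41A65

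## 1 Introduction and Preliminaries

Our starting point is the article [13], in which Martínez-Legaz, Tamadoni Jahromi and Naraghirad attach a projection mapping to each of the Bregman-type distances introduced in [5]. They prove a fixed point theorem for these mappings [13, Theorem 17] and present it as a generalization of Fan's theorem [8] on metric projections in normed spaces. This raises a question: is the metric projection itself one of these mappings?

For classical Bregman distances, the answer is negative unless the norm comes from an inner product (see Remark 6), and the resulting projections have a theory of their own [1]. Bregman-type distances leave more room, because one operator may have many convex representations. The closest earlier work is [3,4], where it is computed, among other examples, that the Fitzpatrick function of the identity on $\mathbb R$ induces the distance $\frac14(x-y)^2$. We have not found the question considered for non-Euclidean norms.

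We answer it for all separable Banach spaces of dimension at least two, working with single-valued, everywhere defined operators.

- In finite dimensions, the answer is positive if and only if the norm is 2-uniformly convex (Corollary 12).
- In infinite dimensions, the answer is always positive, even for norms that are not strictly convex (Corollary 15). This follows from a universality theorem, which realizes a large class of distances by representations of one fixed operator (Theorem 14).

We also show that, in any Banach space of dimension at least two, an operator whose range has nonempty interior can be used if and only if the norm is 2-uniformly convex and the space is isomorphic to a Hilbert space. In reflexive spaces, the same condition characterizes when the representation can be finite-valued (Theorem 11).

We now fix the notation. In what follows, $E$ is a real Banach space with $\dim E\ge2$, and $S:E\to E^*$ is a maximally monotone operator that is single-valued and has domain $E$. The closed unit ball of a normed space $W$ is $B_W$. In a Hilbert space, we write $(\cdot\mid\cdot)$ for the inner product and $|\cdot|$ for the norm.

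**Definition 1** (see [5,13]) A *representation* of $S$ is a convex, norm $\times$ weak\* lower semicontinuous function $h:E\times E^*\to\mathbb R\cup\{+\infty\}$ such that $h(x,u)\ge\langle x,u\rangle$ for all $(x,u)$, with equality exactly when $u=Sx$. The set of representations of $S$ is denoted by $H(S)$. For $h\in H(S)$ and a nonempty set $X\subseteq E$, put
$$D_h(x,y):=h(x,Sy)-\langle x,Sy\rangle,\qquad P_X^h(y):=\Big\{x\in X: D_h(x,y)=\inf_{x'\in X}D_h(x',y)\Big\}.$$

Every $h\in H(S)$ majorizes the Fitzpatrick function [6,10], that is,
$$h(x,u)\ge\langle x,Sy\rangle+\langle y,u-Sy\rangle\qquad\forall x,y\in E,\ u\in E^*.\tag{1}$$
If $g:E\to\mathbb R$ is continuous, convex and Gâteaux differentiable, then $h_g(x,u):=g(x)+g^*(u)$ belongs to $H(\nabla g)$, and $D_{h_g}$ is the classical Bregman distance
$$D^g(x,y):=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle.$$

We denote by $P_X(y)$ the set of points of $X$ nearest to $y$ in norm.

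**Definition 2** A representation $h\in H(S)$ is *metric* if $P_X^h=P_X$ for every nonempty compact convex set $X\subseteq E$.

The space $E$ is *2-uniformly convex* if there exists $c\in(0,1]$ such that
$$\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+2c\|z\|^2\qquad\forall x,z\in E.\tag{2}$$
Such a space is uniformly convex, hence reflexive. For $w\in E^*$, set
$$\rho(w):=\sup_{b\in E^*,\ \|b\|=1}\frac{\|b+w\|+\|b-w\|}{2}-1.$$
The function $\rho$ is convex and satisfies $0\le\rho(w)\le\|w\|$. We will use two known results.

**Lemma 3** (see [2]) *The following statements are equivalent:*

(i) *$E$ is 2-uniformly convex.*

(ii) *There exists $C>0$ such that $\rho(w)\le C\|w\|^2$ for all $w\in E^*$.*

(iii) *There exists $C>0$ such that $\|u+w\|^2+\|u-w\|^2\le2\|u\|^2+2C\|w\|^2$ for all $u,w\in E^*$.*

**Lemma 4** (Kwapień [12]) *A Banach space is isomorphic to a Hilbert space if there exists $C>0$ such that, for every finite family $w_1,\dots,w_n$ of its elements,*
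$$C^{-1}\sum_{i=1}^n\|w_i\|^2\le\int_{\mathbb R^n}\Big\|\sum_{i=1}^ns_iw_i\Big\|^2p(s)\,ds\le C\sum_{i=1}^n\|w_i\|^2,\tag{3}$$
*where $p$ is the standard Gaussian density on $\mathbb R^n$.*

Standard facts on convex functions, all of which can be found in [17], will be used without comment.

In Sect. 2, we determine what a metric representation imposes on the norm when the range of the operator is large. In Sect. 3, we construct an operator that avoids these restrictions in infinite dimensions. Section 4 contains our conclusions.

## 2 Metric Representations and the Geometry of the Norm

We first describe the distances induced by metric representations.

**Proposition 5** (The form of $D_h$) *A representation $h\in H(S)$ is metric if and only if, for every $y\in E$, there is a strictly increasing convex function $\psi_y:[0,\infty)\to[0,\infty)$ with $\psi_y(0)=0$ and*
$$D_h(x,y)=\psi_y(\|x-y\|)\qquad\forall x\in E.\tag{4}$$
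*In this case, $P_X^h=P_X$ for every nonempty $X\subseteq E$, the operator $S$ is injective, and $\psi_y(t)/t\to\infty$ as $t\to\infty$.*

**Proof** Clearly, (4) implies that $P_X^h=P_X$ for every nonempty $X$.

Conversely, let $h$ be metric, fix $y$, and put $\varphi(z):=D_h(y+z,y)$. This function is convex, lower semicontinuous and nonnegative, and $\varphi(0)=0$. On every segment, it has the same minimizers as the norm. For $z\ne0$, the segment $[0,z]$ shows that $\varphi(z)>0$. If $\varphi(z)=+\infty$, then $\varphi\equiv+\infty$ on $[z,2z]$, so every point of this segment is a minimizer, which is impossible. Hence, $\varphi$ is finite, and therefore locally Lipschitz.

Restrict $\varphi$ and the norm to a two-dimensional subspace, identified with $\mathbb R^2$, and let $\omega(s):=(\cos s,\sin s)/\|(\cos s,\sin s)\|$. The mapping $(t,s)\mapsto t\omega(s)$ is locally bi-Lipschitz for $t>0$. Thus, for almost every $(t,s)$, the derivative $e:=\omega'(s)$ exists, and both restricted functions are differentiable at $z:=t\omega(s)$. The derivative of the norm at $z$ vanishes on $e$, so $z$ minimizes the norm on $[z-e,z+e]$. It then minimizes $\varphi$ there, which gives $\varphi'(z)e=0$.

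Consequently, the locally Lipschitz function $(t,s)\mapsto\varphi(t\omega(s))$ does not depend on $s$. Since the subspace was arbitrary, (4) holds. The function $\psi_y$ is convex and vanishes only at $0$, so it is strictly increasing.

If $Sx=Sy$, then $D_h(x,y)=0$, whence $x=y$. Finally, let $c_y:=\lim_{t\to\infty}\psi_y(t)/t$. For $z\ne0$,
$$\lim_{t\to\infty}\frac{h(y+tz,Sy)}{t}=\langle z,Sy\rangle+c_y\|z\|.$$
The left-hand side is the recession function of $h$ at $(z,0)$, so it does not depend on $y$. If one $c_y$ were finite, all of them would be, and taking the odd part in $z$ would show that $S$ is constant. This contradicts injectivity. $\square$

**Remark 6** If $h_g$ is metric, then the norm comes from an inner product. Indeed, (4) gives
$$g(y+z)-g(y-z)=2\langle z,\nabla g(y)\rangle.$$
It follows that the restriction of $g$ to any line is smooth and, by differentiating three times along $z$, that it is a polynomial of degree at most two. The same is then true of $D^g(\cdot,0)=\psi_0(\|\cdot\|)$, so $\psi_0(t)$ is a multiple of $t^2$. Hence, $t\mapsto\|x+tz\|^2$ is a quadratic polynomial with leading coefficient $\|z\|^2$, which yields the parallelogram law.

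Other representations do produce non-Euclidean metric projections, even when the operator is linear.

**Proposition 7** (Linear operators) *Assume (2), and let $T$ be an injective bounded linear operator from $E$ into a Hilbert space $\mathcal H$, with $\|T\|^2\le c$. Then $S:=T^*T$ has a representation $h$ such that $D_h(x,y)=\|x-y\|^2$ for all $x,y\in E$. If $T$ is an isomorphism onto $\mathcal H$, then $h$ is finite-valued.*

**Proof** The operator $S$ is continuous, monotone and injective; in particular, it is maximally monotone. Put $\varphi(z):=\|z\|^2-\frac14|Tz|^2$. By (2), this continuous function is midpoint convex, hence convex, and $\varphi(z)\ge\frac34\|z\|^2$. Define
$$h(x,Sy):=\langle x,Sy\rangle+\|x-y\|^2=\tfrac14|T(x+y)|^2+\varphi(x-y),$$
and $h:=+\infty$ outside $E\times S(E)$. Then $h$ is convex, and only its lower semicontinuity needs to be checked.

Since $E$ is reflexive, it suffices to show that the sublevel sets of $h$ are norm closed. Suppose that $(x_n,Sy_n)\to(x,u)$ and $h(x_n,Sy_n)\le\lambda$. Then $\{y_n\}$ is bounded, so a subsequence converges weakly to some $y$. We have $u=Sy$, and $h(x,Sy)\le\lambda$ because the last expression above is weakly lower semicontinuous in $(x,y)$.

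If $T$ is an isomorphism onto $\mathcal H$, then $S(E)=E^*$, so $h$ is finite-valued. $\square$

For the converse direction, we cannot assume that $S$ is differentiable, and $\psi_y$ may depend on $y$ in an unknown way. The next lemma collects this dependence in a single Lipschitz function.

**Lemma 8** *Let $h\in H(S)$ be metric, and let $W$ be a closed subspace of $E^*$. Suppose that $S(E)$ contains a neighborhood of a point $u_0$ in $u_0+W$. Then there exist $\eta,r,M>0$ and a function $\vartheta:U\to\mathbb R$, where $U:=u_0+\eta B_W\subseteq S(E)$, with the following properties. The mappings $R:=S^{-1}$ and $\vartheta$ are $M$-Lipschitz on $U$, one has $\|Ru\|\le M$ on $U$, and*
$$2\rho(w/r)\le\langle R(u+w)-R(u-w),w\rangle-\big[\vartheta(u+w)+\vartheta(u-w)-2\vartheta(u)\big]\tag{5}$$
*whenever $u\pm w\in U$.*

**Proof** For $u\in S(E)$ and $t\ge0$, let
$$\theta(t,u):=\sup_{s\ge0}\{ts-\psi_{Ru}(s)\}.$$
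By Proposition 5, the function $\theta(\cdot,u)$ is finite. It is also convex and nondecreasing, and $\theta(0,u)=0$. The function
$$L(a,u):=\sup_{x\in E}\{\langle x,a\rangle-h(x,u)\}$$
is convex in $a\in E^*$, and it is concave in $u$ because $h$ is jointly convex. By (4),
$$L(a,u)=\langle Ru,a-u\rangle+\theta(\|a-u\|,u)\qquad\forall a\in E^*,\ u\in S(E).\tag{6}$$

The lower semicontinuous convex function $h(0,\cdot)$ is finite near $u_0$ in $u_0+W$. It is therefore bounded above by some $N$ on a ball $u_0+2\eta B_W\subseteq S(E)$. For $u$ in this ball,
$$-N\le L(a,u)\le2L(a,u_0)-L(a,2u_0-u)\le2L(a,u_0)+N.$$
By (6), $L(\cdot,u_0)$ is bounded on bounded sets. Thus, $L$ is bounded on $A\times(u_0+2\eta B_W)$ for every bounded $A\subseteq E^*$. Being convex in one variable and concave in the other, it is Lipschitz on $A\times U$ for every such $A$.

Choose $r>0$ with $\theta(r,u_0)>1$, and put $\vartheta(u):=\theta(r,u)$. For $b\in E^*$ with $\|b\|=r$, formula (6) gives
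$$L(u\pm b,u)=\pm\langle Ru,b\rangle+\vartheta(u).$$
Taking the sum and the difference, we see that $\vartheta$ and $R$ are Lipschitz on $U$. In particular, $R$ is bounded on $U$. After decreasing $\eta$, we may assume that $\vartheta\ge1$ on $U$.

Now let $u\pm w\in U$ and $\|b\|=r$. Add the inequalities
$$L(a,u+w)+L(a,u-w)\le2L(a,u)$$
for $a=u+b$ and $a=u-b$. By (6), the result is
$$\sum_{\pm}\big[\theta(\|b+w\|,u\pm w)+\theta(\|b-w\|,u\pm w)\big]-4\vartheta(u)\le2\langle R(u+w)-R(u-w),w\rangle.$$
Let $\delta:=(\|b+w\|+\|b-w\|)/(2r)-1\ge0$. By the convexity of $\theta$ in its first variable, each of the two brackets is at least
$$2\theta\big((1+\delta)r,u\pm w\big)\ge2(1+\delta)\vartheta(u\pm w)\ge2\vartheta(u\pm w)+2\delta.$$
Since the supremum of $\delta$ over $b$ is $\rho(w/r)$, we obtain (5). $\square$

**Proposition 9** (Smoothness of the dual norm along the range) *Under the assumptions of Lemma 8, there exists $C>0$ such that $\rho(w)\le C\|w\|^2$ for all $w\in W$.*

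**Proof** Let $w\in W$ with $0<\|w\|\le\eta/4$, and let $N:=\lceil\eta/(2\|w\|)\rceil$, so that $(N+1)\|w\|\le\eta$. Sum (5) over $u=u_0+jw$ for $j=1,\dots,N$. The terms involving $\vartheta$ telescope, and the Lipschitz bounds give
$$2N\rho(w/r)\le2NM\|w\|^2+2M\|w\|.$$
Hence, $\rho(w/r)\le M(1+2/\eta)\|w\|^2$. This proves the estimate near the origin. Away from the origin, it follows from $\rho(w)\le\|w\|$. $\square$

We will also need a lower estimate for $\rho$, which is valid in every direction.

**Lemma 10** *If $w\in E^*$ and $\|w\|\le3$, then $\rho(w)\ge\|w\|^2/36$.*

**Proof** Let $w\ne0$ and $e:=w/\|w\|$. Since $\dim E^*\ge2$, there is a unit vector $b$ such that $\nu(s):=\|b+se\|\ge1$ for all $s\in\mathbb R$. To find one, subtract from a vector outside $\mathbb Re$ a nearest point in $\mathbb Re$, and normalize.

Let $N:=\lceil3/\|w\|\rceil\le6/\|w\|$ and $t:=3/N\le\|w\|$. Since $\rho$ is convex and $\rho(0)=0$,
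$$\nu(s+t)+\nu(s-t)-2\nu(s)\le2\nu(s)\rho\big(te/\nu(s)\big)\le2\rho(w).$$
Take $s=jt$, multiply by $N-|j|$, and sum over $|j|<N$. This gives
$$2\le\nu(3)+\nu(-3)-2\nu(0)\le2N^2\rho(w),$$
and the conclusion follows. $\square$

Passing from second-order estimates to a Hilbertian structure through Lemma 4 is a classical scheme; see, for instance, [7,14]. In the next theorem, both inequalities in (3) are derived from (5).

**Theorem 11** (Operators with a large range) *The following statements are equivalent:*

(i) *Some operator $S$ whose range has nonempty interior has a metric representation.*

(ii) *$E$ is reflexive, and some operator $S$ has a finite-valued metric representation.*

(iii) *$E$ is 2-uniformly convex and isomorphic to a Hilbert space.*

*In this case, one can take $S$ to be a linear isomorphism and $D_h(x,y)=\|x-y\|^2$.*

**Proof** The implication (iii) $\Rightarrow$ (ii) and the last assertion follow from Proposition 7, applied to a small multiple of an isomorphism onto a Hilbert space.

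(ii) $\Rightarrow$ (i). Since $h$ is finite-valued, it is norm continuous. Given $u\in E^*$, choose $\varepsilon,N>0$ such that $h(0,\cdot)\le N$ on $u+2\varepsilon B_{E^*}$. By (1),
$$\langle y,u-Sy\rangle+2\varepsilon\|y\|\le N\qquad\forall y\in E.$$
Hence, $\|Sy-u\|\le\varepsilon$ implies $\|y\|\le N/\varepsilon$. A maximally monotone operator on a reflexive space is surjective if its inverse is locally bounded at every point [16]. Thus, $S(E)=E^*$.

(i) $\Rightarrow$ (iii). Apply Lemma 8 with $W=E^*$. By Proposition 9 and Lemma 3, the space $E$ is 2-uniformly convex, and statement (iii) of that lemma holds. By induction on $n$ and the symmetry of the Gaussian density, this statement gives the second inequality of (3) in $E^*$. It remains to prove the first one.

Let $w_1,\dots,w_n\in E^*$ be not all zero, and write $As:=\sum_is_iw_i$ for $s\in\mathbb R^n$. By homogeneity, we may assume that
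$$\int\|As\|^2p(s)\,ds=\varepsilon^2,\qquad\text{where }\varepsilon:=\eta/4.$$
Define
$$\chi(s):=\max\Big\{0,\,1-\frac{\|As\|}{2\varepsilon}\Big\},\qquad\zeta:=\chi p.$$
Then $\int\zeta\ge\frac12$, and $\zeta$ vanishes where $\|As\|\ge\eta/2$. On the set $\Omega:=\{s:\|As\|<\eta\}$, let
$$R_i(s):=\langle R(u_0+As),w_i\rangle,\qquad\Theta(s):=\vartheta(u_0+As).$$

Put $\kappa:=1/(18r^2)$, and let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. For small $t>0$, apply (5) and Lemma 10 with $u=u_0+As$ and $w=tw_i$, multiply by $\zeta(s)$, and integrate. After translating the variable of integration, we get
$$\begin{aligned}\kappa t^2\|w_i\|^2\int\zeta\le{}&t\int[\zeta(s-te_i)-\zeta(s+te_i)]R_i(s)\,ds\\&+\int[\zeta(s+te_i)-\zeta(s)][\Theta(s+te_i)-\Theta(s)]\,ds.\end{aligned}$$
The functions $\chi$ and $\Theta$ are Lipschitz, and the $R_i$ are bounded. We may therefore divide by $t^2$ and let $t\to0$, by Rademacher's theorem and dominated convergence. Summing over $i$, with $V:=2(R_1,\dots,R_n)-\nabla\Theta$, we obtain
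$$\frac\kappa2\sum_i\|w_i\|^2\le-\int_\Omega\nabla\zeta\cdot V=\int_\Omega\big(\chi(s)s-\nabla\chi(s)\big)\cdot V(s)\,p(s)\,ds.\tag{7}$$

For almost every $s\in\Omega$ and all $s'\in\mathbb R^n$,
$$|V(s)\cdot s'|\le3M\|As'\|,\qquad|\nabla\chi(s)\cdot s'|\le\frac{\|As'\|}{2\varepsilon}.$$
Squaring and integrating against $p(s')\,ds'$ shows that the Euclidean norms of $V(s)$ and $\nabla\chi(s)$ are at most $3M\varepsilon$ and $\frac12$, respectively. Also, $|V(s)\cdot s|\le3M\|As\|$. The right-hand side of (7) is thus at most $3M\varepsilon+\frac32M\varepsilon$, and
$$\sum_i\|w_i\|^2\le\frac{9M}{\kappa\varepsilon}\int\|As\|^2p(s)\,ds.$$
The constant does not depend on $n$ or on the $w_i$. By Lemma 4, $E^*$ is isomorphic to a Hilbert space, and hence so is $E$. $\square$

The fixed point theorem of [13] assumes that $h$ is norm $\times$ weak\* continuous. Part (ii) of the next result identifies the spaces in which Fan's theorem can be read off from it by choosing a metric representation.

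**Corollary 12** (Finite-dimensional spaces)

(i) *If $E$ is finite dimensional, then some operator $S$ has a metric representation if and only if $E$ is 2-uniformly convex.*

(ii) *For arbitrary $E$, some operator $S$ has a norm $\times$ weak\* continuous metric representation if and only if $E$ is finite dimensional and 2-uniformly convex.*

**Proof** If $E$ is finite dimensional and 2-uniformly convex, Theorem 11 provides a finite-valued, hence continuous, metric representation.

Conversely, let $E$ be finite dimensional, and let $S$ have a metric representation. Then $S$ is continuous, being locally bounded with closed graph, and it is injective by Proposition 5. Its range is open by invariance of domain, so Theorem 11 applies.

Finally, suppose that $h$ is norm $\times$ weak\* continuous at $(0,S0)$. Then it is bounded above on $\varepsilon B_E\times(S0+W)$ for some $\varepsilon>0$ and some finite-codimensional subspace $W$ of $E^*$. Since $h(x,u)\ge\langle x,u\rangle$, this forces $W=\{0\}$. Hence, $E$ is finite dimensional. $\square$

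## 3 A Universal Operator in Infinite Dimensions

The restrictions found in Sect. 2 come from segments contained in the range of $S$. In this section, we construct a gradient whose range is so curved that the joint convexity of $h$ imposes very little on $D_h$.

The construction adds to a quadratic form a series built from vectors that are independent modulo an operator range. This device goes back to the theory of operator ranges [9]. Kadets, López, Martín and Werner [11], simplifying a construction of Read [15], used it to obtain norms whose norm-attaining functionals contain no two-dimensional subspace. The following lemma is a variant of [11, Propositions 2.6–2.8]; we include a direct proof.

**Lemma 13** *Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, let $K\subseteq\mathcal H$ be nonempty, compact, convex and symmetric, and let $\mathcal V:=\bigcup_{m\in\mathbb N}mK$. There exist a dense sequence $\{v_k\}$ in $B_{\mathcal H}$ and numbers $c_k>0$ with $\sum_kc_k\le1$ such that, for every bounded real sequence $\{b_k\}$,*
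$$\sum_kc_kb_kv_k\in\mathcal V\quad\Longrightarrow\quad b_k=0\ \ \forall k.\tag{8}$$

**Proof** The sum of $\mathcal V$ and a finite-dimensional subspace is a $\sigma$-compact subspace, so it has empty interior. We can therefore choose inductively a dense sequence $\{v_k\}$ in $B_{\mathcal H}$ that is linearly independent modulo $\mathcal V$.

Let $c_1:=\frac12$. Once $c_1,\dots,c_n$ have been chosen, compactness shows that
$$\delta_n:=\min\Big\{\operatorname{dist}\Big(\sum_{k\le n}c_kb_kv_k,K\Big):\frac1n\le\max_{k\le n}|b_k|\le1\Big\}>0.$$
Set $c_{n+1}:=\frac13\min\{c_n,\delta_n\}$. Then $\sum_kc_k\le1$ and $\sum_{k>n}c_k\le\delta_n/2$.

Suppose that a nonzero bounded sequence satisfies the premise of (8). After scaling, we may assume that $\sup_k|b_k|\le1$ and that the sum belongs to $K$. For large $n$, the $n$th partial sum is at distance at least $\delta_n$ from $K$, while the remainder has norm at most $\delta_n/2$. This is a contradiction. $\square$

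**Theorem 14** (Universality) *Let $E$ be infinite dimensional, and let $Z\subseteq E^*$ be the linear span of a countable set that separates the points of $E$. Denote by $\tau$ the topology $\sigma(E,Z)$. There is a strictly convex, Fréchet differentiable function $g:E\to\mathbb R$, whose gradient $S:=\nabla g$ is Lipschitz, with the following property. Suppose that $\Phi:E\times E\to[0,+\infty]$ satisfies:*

(i) *$\Phi(0,y)=0$ and $\Phi(z,y)\ge\|z\|^2$ for all $z,y\in E$;*

(ii) *$\Phi(\cdot,y)$ is convex and $\tau$-lower semicontinuous for every $y\in E$;*

(iii) *for every $a\in Z$, the function $m_a(y):=\inf_{z\in E}\{\Phi(z,y)-\langle z,a\rangle\}$ is $\tau$-lower semicontinuous.*

*Then there exists $h\in H(S)$ such that $D_h(x,y)=\Phi(x-y,y)$ for all $x,y\in E$.*

**Proof** *Step 1: The operator.* Write $Z=\operatorname{span}\{z_j^*:j\in\mathbb N\}$ with $\|z_j^*\|\le1$, and let
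$$Tx:=\big(2^{-j-1}\langle x,z_j^*\rangle\big)_{j\in\mathbb N}\in\ell_2.$$
We regard $T$ as an operator into the closure $\mathcal H$ of its range. It is compact and injective, $\|T\|\le\frac12$, and $Z\subseteq T^*(\mathcal H)$. Apply Lemma 13 with $K:=\overline{T(B_E)}$; note that $T(E)\subseteq\mathcal V$.

The function $\gamma(t):=\log\frac{1+e^t}{2}$ is increasing, 1-Lipschitz and strictly convex, and $\gamma(0)=0$. Define
$$G(\xi):=\frac12|\xi|^2+\sum_kc_k\int_0^{(\xi\mid v_k)}\gamma(t)\,dt,\qquad g:=G\circ T.$$
The gradient
$$\nabla G(\xi)=\xi+\sum_kc_k\gamma\big((\xi\mid v_k)\big)v_k$$
is 2-Lipschitz and strongly monotone with constant 1, and $S=T^*\circ\nabla G\circ T$. Hence, for all $y,y'\in E$,
$$\langle y-y',Sy-Sy'\rangle\ge|T(y-y')|^2,\qquad\|Sy-Sy'\|\le|T(y-y')|.\tag{9}$$
In particular, $g$ is strictly convex, $S$ is injective and Lipschitz, and $D^g(x,y)\le\|x-y\|^2$.

*Step 2: The representation.* Put
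$$h_0(x,Sy):=\langle x,Sy\rangle+\Phi(x-y,y),$$
and $h_0:=+\infty$ outside $E\times S(E)$. By (i), we have $h_0\ge h_g$. Let $h$ be the function whose epigraph is the closed convex hull of the epigraph of $h_0$, the topology on $E\times E^*$ being norm $\times$ weak\*. Then $h_g\le h\le h_0$. Since $h_0(y,Sy)=\langle y,Sy\rangle$, it follows that $h\in H(S)$.

Fix $x_0,y_0\in E$ and a real number $\lambda>h(x_0,Sy_0)$. It suffices to prove that
$$\Phi(x_0-y_0,y_0)\le\lambda-\langle x_0,Sy_0\rangle.\tag{10}$$

Choose a sequence $\{d_j\}$ in $E$ such that $d_1=y_0$ and $\{Td_j\}$ is dense in $\mathcal H$. We write convex combinations as expectations. By the definition of $h$, there are finitely valued random vectors $(X_n,Y_n)$ in $E\times E$ such that
$$\|\mathbb EX_n-x_0\|\to0,\qquad\langle d_j,\mathbb E\,SY_n-Sy_0\rangle\to0\ \ \forall j,\qquad\mathbb E\,h_0(X_n,SY_n)<\lambda.\tag{11}$$
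Let $W_n:=X_n-Y_n$ and
$$\Psi(z,y):=\langle y-y_0+z,Sy-Sy_0\rangle+\Phi(z,y).$$
We have the identity
$$h_0(x,Sy)=\Psi(x-y,y)+\langle x,Sy_0\rangle+\langle y_0,Sy-Sy_0\rangle,$$
so (11) yields
$$\limsup_n\mathbb E\,\Psi(W_n,Y_n)\le\lambda-\langle x_0,Sy_0\rangle.\tag{12}$$
On the other hand, by (9) and (i),
$$\Psi(z,y)\ge\tfrac12|T(y-y_0)|^2+\tfrac12\|z\|^2.\tag{13}$$
Consequently, the sequences $\mathbb E|TY_n|^2$ and $\mathbb E\|W_n\|^2$ are bounded. It follows that $\mathbb EY_n=\mathbb EX_n-\mathbb EW_n$ is bounded in the norm of $E$.

*Step 3: Concentration of $Y_n$.* By the last observation, we may pass to a subsequence along which $T\mathbb EY_n$ converges in norm to some $\xi\in\mathcal V$. We may also assume that $\mathbb E\,\gamma\big((TY_n\mid v_k)\big)$ converges to some $\gamma_k$ for every $k$. These expectations are bounded uniformly in $n$ and $k$. Hence,
$$\mathbb E\,\nabla G(TY_n)\to\xi+\sum_kc_k\gamma_kv_k$$
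in norm. By (11) and the density of $\{Td_j\}$, this limit equals $\nabla G(Ty_0)$. With $t_k:=(Ty_0\mid v_k)$, we get
$$\sum_kc_k\big(\gamma_k-\gamma(t_k)\big)v_k=Ty_0-\xi\in\mathcal V.$$
By (8), it follows that $\gamma_k=\gamma(t_k)$ for all $k$, and that $\xi=Ty_0$.

Let $\Gamma_k(t):=\gamma(t)-\gamma(t_k)-\gamma'(t_k)(t-t_k)\ge0$. We have just shown that
$$\mathbb E\,\Gamma_k\big((TY_n\mid v_k)\big)\to0.$$
By strict convexity, for every $\varepsilon>0$ there is $C_{k,\varepsilon}$ such that $|t-t_k|\le\varepsilon+C_{k,\varepsilon}\Gamma_k(t)$ for all $t$. Thus, $\mathbb E|(T(Y_n-y_0)\mid v_k)|\to0$ for every $k$. Since $\{v_k\}$ is dense in $B_{\mathcal H}$ and $\mathbb E|TY_n|$ is bounded,
$$\mathbb E\big|(T(Y_n-y_0)\mid v)\big|\to0\qquad\forall v\in\mathcal H.\tag{14}$$

This has two consequences. First, since $Z\subseteq T^*(\mathcal H)$, the probability that $Y_n$ lies in any given $\tau$-neighborhood of $y_0$ tends to 1. Second,
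$$\mathbb E\|SY_n-Sy_0\|\le\mathbb E\|T^*T(Y_n-y_0)\|+\sum_kc_k\,\mathbb E\big|(T(Y_n-y_0)\mid v_k)\big|\to0.\tag{15}$$
Here the series tends to zero by dominated convergence. The first term tends to zero by (14) and the boundedness of $\mathbb E|TY_n|$, because the compact operator $T^*$ on $\mathcal H$ is a norm limit of finite-rank operators.

*Step 4: Proof of (10).* Fix $a\in Z$. By (i), we have $-\frac14\|a\|^2\le m_a\le0$. Let $A(z):=\langle z,a\rangle+m_a(y_0)$. We claim that, for all $z,y\in E$,
$$A(z)\le\Psi(z,y)+2\|a\|\,\|Sy-Sy_0\|+\max\{m_a(y_0)-m_a(y),0\}.\tag{16}$$
If $\|z\|\ge2\|a\|$, then $A(z)\le\frac12\|z\|^2\le\Psi(z,y)$ by (13). Otherwise, (16) follows from
$$\Psi(z,y)\ge-\|z\|\,\|Sy-Sy_0\|+\langle z,a\rangle+m_a(y),$$
which holds by the monotonicity of $S$ and the definition of $m_a$.

Substitute $(W_n,Y_n)$ for $(z,y)$ in (16), and take expectations. The second term on the right tends to zero by (15). The third one tends to zero because $m_a$ is bounded and $\tau$-lower semicontinuous, and $Y_n$ concentrates at $y_0$. Moreover, $\mathbb EA(W_n)\to A(x_0-y_0)$, since $\mathbb EX_n\to x_0$, $T\mathbb EY_n\to Ty_0$ and $a\in T^*(\mathcal H)$. In view of (12),
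$$\langle x_0-y_0,a\rangle+m_a(y_0)\le\lambda-\langle x_0,Sy_0\rangle.$$
By (ii) and the Fenchel–Moreau theorem for the dual pair $(E,Z)$, the supremum of the left-hand side over $a\in Z$ is $\Phi(x_0-y_0,y_0)$. This proves (10). $\square$

**Corollary 15** (Metric projections in infinite dimensions) *Let $E$ be infinite dimensional and linearly isometric to a subspace of $\ell_\infty$. This includes all infinite-dimensional separable spaces and their duals. Then there are a strictly convex function $g$ with Lipschitz gradient and a representation $h\in H(\nabla g)$ such that*
$$D_h(x,y)=\|x-y\|^2\qquad\forall x,y\in E.$$
*In particular, $P_X^h=P_X$ for every nonempty $X\subseteq E$.*

**Proof** Let $Z$ be spanned by the restrictions to $E$ of the coordinate functionals of $\ell_\infty$. The norm is then $\tau$-lower semicontinuous. Apply Theorem 14 to $\Phi(z,y):=\|z\|^2$, for which every $m_a$ is constant. $\square$

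In a separable reflexive space, one operator realizes every weakly lower semicontinuous distance of the following kind, as long as the second argument stays in a weakly compact set.

**Corollary 16** (Prescribed distances) *Let $E$ be infinite dimensional, separable and reflexive. There is a strictly convex function $g$ with Lipschitz gradient that has the following property. Let $Q\subseteq E$ be nonempty and weakly compact, and let $D:E\times Q\to[0,+\infty]$ be jointly weakly lower semicontinuous and convex in its first variable, with*
$$D(y,y)=0,\qquad D(x,y)\ge\|x-y\|^2\qquad\forall(x,y)\in E\times Q.$$
*Then $D$ is the restriction of $D_h$ to $E\times Q$ for some $h\in H(\nabla g)$.*

**Proof** Take any $Z$ as in Theorem 14, and let $g$ be the corresponding function. For $y\in Q$, put $\Phi(z,y):=D(y+z,y)$. For $y\notin Q$, let $\Phi(\cdot,y)$ be the indicator function of $\{0\}$. Condition (i) is clear.

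Since $\tau$ is Hausdorff and coarser than the weak topology, weakly compact sets are $\tau$-closed. The sublevel sets of $\Phi(\cdot,y)$ are weakly compact, so (ii) holds.

For $a\in Z$, we have $m_a\le0$ everywhere and $m_a=0$ outside $Q$, and the infimum defining $m_a$ is attained. Hence, for $\lambda<0$, the set $\{m_a\le\lambda\}$ is the projection onto $Q$ of the weakly compact set
$$\{(z,y)\in E\times Q:D(y+z,y)-\langle z,a\rangle\le\lambda\}.$$
This gives (iii), and Theorem 14 applies. $\square$

The spaces $\ell_p$ display all the cases we have met.

**Example 17** Let $1<p<\infty$, and let $q$ be the conjugate exponent.

(i) If $p\le2$, then $\ell_p$ is 2-uniformly convex [2] and is continuously included in $\ell_2$. By Proposition 7, a linear operator has a metric representation. By Theorem 11, a finite-valued metric representation exists only for $p=2$.

(ii) If $p>2$, metric representations exist by Corollary 15, but the range of the operator never contains a nondegenerate segment. To see this, let $w\in\ell_q$ with $w_i\ne0$, and take $b:=e_j$ with $j\ne i$. Keeping only the coordinates $i$ and $j$ and using the triangle inequality, we get
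$$\rho(tw)\ge(1+|tw_i|^q)^{1/q}-1.$$
Since $q<2$, this is not $O(t^2)$ as $t\to0$. Proposition 9, applied with $W=\mathbb Rw$, excludes segments in the direction $w$.

(iii) For $2\le n<\infty$, the same estimate, Lemma 3 and Corollary 12 show that $\ell_p^n$ has a metric representation if and only if $p\le2$. Thus, the metric projection of $\ell_4$ is a Bregman-type projection, although that of its two-dimensional subspace $\ell_4^2$ is not.

## 4 Conclusions

For separable Banach spaces of dimension at least two, and for single-valued, everywhere defined operators, the metric projection is a Bregman-type projection exactly when the space is infinite dimensional or 2-uniformly convex. In an arbitrary Banach space of dimension at least two, a metric representation of an operator whose range has nonempty interior forces both 2-uniform convexity and isomorphism to a Hilbert space. Without a condition on the range, Bregman-type distances in infinite-dimensional separable spaces are far more general than classical Bregman distances.

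Two questions remain open. We do not know which nonseparable spaces, beyond those covered by Proposition 7 and Corollary 15, have metric representations. We also do not know whether reflexivity can be omitted from statement (ii) of Theorem 11.
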